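# A Converse to Posterior Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior conformal prediction (PCP) weights each calibration score by the posterior probability that its data point generated a noisy summary of the test features. We ask whether other weights could do better. We consider i.i.d. data and nonnegative weights that may depend on all the features and on external randomness, but not on the calibration responses.

First, we prove a converse to the validity of PCP. A weight function that does not change with the sample size has asymptotic distribution-free coverage, at any one level, if and only if it agrees almost everywhere with a posterior weight function. In particular, a valid deterministic weight function comes from a partition. A finite-sample version applies to every rule in our class.

Second, we find the cost of this constraint when the scores follow a mixture of $K$ clusters. We assume that the membership probabilities are known and have a density bounded above and below, and we keep $K$ and the level $\alpha$ fixed. Among rules with worst-case marginal miscoverage at most $\alpha+\varepsilon$, the minimax conditional coverage error of the realized interval has order
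$$\min\big\{n^{-1/(K+1)},\ (n\varepsilon^{K-1})^{-1/2}\big\}.$$
PCP attains this rate at $\varepsilon=0$. No valid choice of feature-based weights removes its dependence on the number of clusters, although invalid weights attain $n^{-1/2}$.

## 1 Introduction

A common way to adapt a conformal interval to a test point is to give more weight to calibration points that resemble it. To predict a patient's length of stay, for example, we would rely mostly on the errors the model made for comparable patients. The natural implementation centers the weights at the test point, and this can destroy marginal coverage (Guan, 2023). Hore and Barber (2023) and Zhang and Candès (2024) restore coverage by centering the weights at a noisy version of the test point. The noise makes the reported interval less accurate, so one would like to reduce it while keeping the guarantee. This paper determines how far that is possible for weights computed from the features.

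### 1.1 Which weights can be used?

Let $(X_i,Y_i)$, $i\in[n+1]$, be i.i.d., with features in a standard Borel space $\mathcal X$ and feature distribution $P_X$. Fix a predictor $\hat\mu$ and a level $\alpha\in(0,1)$. Set $R_i=|Y_i-\hat\mu(X_i)|$, and write $X=X_{n+1}$ for the test features.

A *weighting rule* is a probability vector $w=(w_1,\dots,w_{n+1})$ that is a measurable function of $X_1,\dots,X_{n+1}$ and an independent random seed. It yields the interval $[\hat\mu(X)\pm\hat q]$, where
$$\hat q=Q_{1-\alpha}\Big(\sum_{i=1}^n w_i\delta_{R_i}+w_{n+1}\delta_{+\infty}\Big)\tag{1}$$
and $Q_{1-\alpha}$ is the lower $(1-\alpha)$-quantile. The rule may depend on $n$, $\alpha$ and $P_X$, and it need not treat the points symmetrically. Kernel weights, nearest-neighbor weights and nonnegative balancing weights are all included.

We describe the conditional distribution of the score by $G_x(r)=\mathbb P\{R_{n+1}>r\mid X=x\}$, with $G_x(+\infty)=0$. Thus $G_X(\hat q)$ is the miscoverage probability given the test features, the calibration data and the seed. We call a rule *$\varepsilon$-valid* if
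$$\mathbb P\{R_{n+1}>\hat q\}=\mathbb E\,G_X(\hat q)\le\alpha+\varepsilon\quad\text{for every }G,\tag{2}$$
and *valid* if this holds with $\varepsilon=0$. We impose (2) only at the given $n$, $\alpha$ and $P_X$. Lower bounds under this weak requirement also apply to fully distribution-free rules.

There is a general recipe for valid rules. Draw $T$ from a density $p(\cdot\mid X)$ with respect to a fixed $\sigma$-finite measure, and set
$$w_i=\frac{p(T\mid X_i)}{\sum_{j=1}^{n+1}p(T\mid X_j)}.\tag{3}$$
We call (3) a *posterior rule*. Taking $T$ to be the cell of $X$ in a partition gives Mondrian conformal prediction. Taking $T$ to be $X$ plus noise gives the randomly localized method (RLCP) of Hore and Barber (2023). Our first question is whether there are other valid rules.

### 1.2 Accuracy under the mixture model

Zhang and Candès (2024) motivate PCP by the model
$$G_x(r)=\sum_{k=1}^K\pi_k(x)\,G^{(k)}(r),\tag{4}$$
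where $\pi(x)$ is a vector of membership probabilities and $K\ge2$. The $G^{(k)}$ are the tail functions of unknown cluster distributions. PCP with precision $m$ is the posterior rule with $T\sim\mathrm{Multi}(m,\pi(X))$, so that $w_i\propto\prod_k\pi_k(X_i)^{T_k}$.

We measure the accuracy of the interval that is actually reported:
$$\mathcal E(w,G)=\mathbb E\,|G_X(\hat q)-\alpha|,\qquad \mathcal E(w)=\sup_G\mathcal E(w,G).\tag{5}$$
The supremum is over the models (4) with the given $\pi$ and continuous $G^{(1)},\dots,G^{(K)}$. The rule may use $\pi$. Our second question is how small $\mathcal E(w)$ can be when (2) must also hold outside the model.

### 1.3 Preview of results

Theorem 1 answers the first question for weight functions that do not change with $n$. Up to null sets, only posterior rules are asymptotically valid. Theorem 2 gives a finite-sample version for arbitrary weighting rules.

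Theorem 3 answers the second question when $\pi(X)$ has a density bounded above and below. For fixed $K$ and $\alpha$, the optimal orders are as follows.

| Permitted excess miscoverage | Smallest $\mathcal E(w)$ | Attained by |
|---|---|---|
| $0\le\varepsilon\le n^{-1/(K+1)}$ | $n^{-1/(K+1)}$ | PCP with $m\asymp n^{2/(K+1)}$ |
| $n^{-1/(K+1)}\le\varepsilon\le1$ | $(n\varepsilon^{K-1})^{-1/2}$ | recentered partition weights |

At $\varepsilon=1$ the constraint (2) is vacuous, and the rate is $n^{-1/2}$. The slower rate in the first row is therefore caused by the validity requirement.

### 1.4 Related work

The validity of posterior rules follows from weighted conformal prediction (Tibshirani et al., 2019). It was established for RLCP by Hore and Barber (2023) and for PCP by Zhang and Candès (2024). Barber and Tibshirani (2025) give a general framework based on conditioning on partial information. These are all sufficient conditions.

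In the other direction, Guan (2023) and Zhang and Candès (2024, Appendix A) exhibit particular deterministic weights and distributions that undercover. Theorem 1 covers every fixed weight function, randomized or not, at every feature distribution. The universality theorem for conformal prediction (Vovk et al., 2005; Tibshirani, Barber and Ramdas, 2026) is a different kind of converse. It represents a valid symmetric method through some score function, and does not say which weights are valid for a given score.

The closest work on the error (5) is by Conrad et al. (2026). For the realized RLCP interval in dimension $d$, they obtain the upper bound $n^{-\beta/(2\beta+d)}$, up to logarithms, under Hölder smoothness $\beta\le1$. Min et al. (2026) give related bounds after averaging over the data. Theorem 3 shows that the rate for $\beta=1$, with $d=K-1$, cannot be improved by any valid weighting rule, even though (4) is linear in $\pi$.

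Lower bounds in the tradition of Stone (1982), including those of Areces et al. (2024) and Isaev et al. (2026) for predictive inference, come from the difficulty of learning the distribution. That difficulty cannot explain our rate, since $n^{-1/2}$ is attainable without (2).

Finally, condition (ii) of Theorem 1 is called auto-calibration in forecasting (Tsyplakov, 2013). It implies probabilistic calibration of every fixed scalar summary of the outcome (Allen et al., 2023). For binary outcomes, Gneiting and Ranjan (2013, Theorem 2.11) show that probabilistic calibration implies auto-calibration. Our Lemma 3 is a quantitative converse of this kind on a general space.

## 2 Valid weights are posterior weights

### 2.1 Fixed localizers

A *localizer* consists of a Markov kernel, used to draw a variable $T$ in a standard Borel space given $X$, and a measurable function $\phi(x,t)\in[0,\infty)$. Neither depends on $n$. We assume that $Z(T)=\int\phi(x,T)\,P_X(dx)$ lies in $(0,\infty)$ almost surely.

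The weights are $w_i\propto\phi(X_i,T)$ for $i\in[n+1]$, with $w_{n+1}=1$ if all these values vanish. They target the reweighted population
$$M_\infty(dx)=\phi(x,T)\,P_X(dx)/Z(T).$$
No relation between $\phi$ and the distribution of $T$ is assumed.

**Theorem 1.** *Fix $P_X$, a localizer and one level $\alpha\in(0,1)$. The following are equivalent.*

*(i) For every $G$, $\liminf_{n\to\infty}\mathbb P\{R_{n+1}>\hat q\}\le\alpha$.*

*(ii) The conditional distribution of $X$ given $M_\infty$ is $M_\infty$.*

*(iii) There is a statistic $S=S(T)$ with a conditional density $p(\cdot\mid X)$ such that, almost surely, $\phi(x,T)/Z(T)=p(S\mid x)$ for $P_X$-almost every $x$.*

*When these conditions hold, (i) holds at every level, with $\limsup$ in place of $\liminf$.*

Under (iii), the calibration weights are almost surely proportional to those of a posterior rule. If (iii) fails, one fixed score distribution is undercovered by a fixed amount for all large $n$. Knowledge of $P_X$ does not help.

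**Corollary 1.** *(a) A deterministic localizer, meaning one with $T=X$, satisfies (i) if and only if there is a countable partition of $\mathcal X$ such that $M_\infty$ is almost surely $P_X$ conditioned on the cell of $X$.*

*(b) Suppose $\pi(X)$ has positive entries almost surely and is not almost surely constant. Then the weights $w_i\propto\exp\{-mD_{\rm KL}(\pi(X)\,\|\,\pi(X_i))\}$ violate (i) for every $m>0$ and every $\alpha$.*

*(c) Suppose $\pi(X)$ has a Lebesgue density on the simplex. Let $\phi(x,T)=\prod_k\pi_k(x)^{T_k}$, where $T$ has nonnegative real entries with a fixed sum $m>0$. Then (i) holds if and only if $m$ is an integer and $T\mid X\sim\mathrm{Multi}(m,\pi(X))$.*

Part (b) concerns the non-randomized version of PCP that Zhang and Candès analyze in their Section 2.2. Part (c) shows that the multinomial draw cannot be modified. Shrinking $T$ toward its mean, or replacing it by a stratified draw with a different distribution, loses validity.

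### 2.2 Arbitrary rules in finite samples

A useful rule changes with $n$, so a lower bound on accuracy requires a finite-sample converse.

**Notation.** For any weighting rule, define
$$M=\sum_{i=1}^{n+1}w_i\delta_{X_i},\qquad \sigma^2=\sum_{i=1}^{n+1}w_i^2,\qquad\bar\sigma=\mathbb E\sigma,\qquad\kappa=\tfrac14\min\{\alpha,1-\alpha\}.$$
The quantity $1/\sigma^2$ is the usual effective sample size. For a function $f$ on $\mathcal X$, write $Mf=\int f\,dM$ and $\Delta f=f(X)-Mf$.

**Theorem 2.** *Let $w$ be an $\varepsilon$-valid weighting rule. For every integer $j\ge0$ and all measurable $f,g_1,\dots,g_j:\mathcal X\to[-1,1]$,*
$$\Big|\mathbb E\Big[\Delta f\prod_{l=1}^jMg_l\Big]\Big|\le32\cdot60^j\;\frac{\varepsilon+9\bar\sigma}{\kappa}.\tag{6}$$

The left side vanishes for all choices of the functions exactly when $M$ is the conditional distribution of $X$ given $M$. The bound does not involve the dimension of $\mathcal X$ or the smoothness of the functions. We may therefore apply it to functions that oscillate on the scale of a shrinking bandwidth.

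## 3 The price of validity

### 3.1 Optimal accuracy with true $\pi$

**Assumption 1.** The vector $(\pi_1(X),\dots,\pi_{K-1}(X))$ has a Lebesgue density that lies between $1/B$ and $B$ on the simplex.

**Theorem 3.** *Under Assumption 1, there are $c,C,n_0>0$, depending only on $\alpha$, $K$ and $B$, such that for all $n\ge n_0$ and $\varepsilon\in[0,1]$,*
$$c\,\rho_n(\varepsilon)\le\inf_{w\ \varepsilon\text{-valid}}\mathcal E(w)\le C\rho_n(\varepsilon),\qquad\rho_n(\varepsilon)=\min\big\{n^{-1/(K+1)},\,(n\varepsilon^{K-1})^{-1/2}\big\}.$$
*The infimum is over the weighting rules of Section 1.1, and the second term in the minimum is $+\infty$ when $\varepsilon=0$. The lower bound needs only the upper bound on the density. The upper bound is attained by rules that do not use $P_X$ and have miscoverage at most $\alpha+\varepsilon$ for all exchangeable data.*

The reason for the lower bound is as follows. Under (4), the interval is accurate when the weighted mean $M\pi$ is close to $\pi(X)$ and the effective sample size is large. Widely spread weights can meet both requirements, provided they are centered correctly.

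A posterior distribution cannot be both widely spread and centered at the truth, because its average variance equals the mean squared error of its mean. Validity thus forces accurate weights onto a small part of the simplex, which contains few calibration points.

Using this variance identity directly with (6) would lose a square root. The proof instead differentiates the characteristic function of $\pi$ under $M$, which gives the sharp rate.

The first row of the table in Section 1.3 is attained by PCP itself.

**Proposition 1.** *For every $P_X$, every $\pi$ and all $n,m\ge1$, PCP satisfies*
$$\mathcal E(w)\le\sqrt{K/m}+C_K\sqrt{m^{(K-1)/2}/n},$$
*where $C_K$ depends only on $K$.*

The second row is attained by a rule described in Appendix B.6. It starts from a partition with relative cell width of order $\varepsilon$. It then moves a fraction $\varepsilon/2$ of the weight to distant points, chosen so that $M\pi=\pi(X)$.

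**Interval length.** The lower bound uses only $K$ score distributions, all supported on $[0,4]$ with conditional densities at most one. Let $q^*(X)$ be the true conditional $(1-\alpha)$-quantile. For each $\varepsilon$-valid rule, one of these distributions therefore also satisfies $\mathbb E|\min\{\hat q,4\}-q^*(X)|\ge c\rho_n(\varepsilon)$.

### 3.2 A lower bound with estimated $\pi$

Memberships learned from a separate sample can adapt to the cluster distributions, and Theorem 3 does not cover this adaptation. The next result gives a limit that holds even when the entire distribution is known.

**Proposition 2.** *Let $K=2$, and let $\pi_1(X)$ have a density at most $B$. There are a single distribution $G^*$ of the form (4) and constants $c,n_0>0$, the constants depending only on $\alpha$ and $B$, such that the following hold for $n\ge n_0$.*

*(a) Every valid weighting rule satisfies $\mathcal E(w,G^*)+\mathbb Ew_{n+1}\ge cn^{-1/3}$.*

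*(b) Every posterior rule satisfies $\mathcal E(w,G^*)\ge cn^{-1/3}$.*

The rules here may be designed for $G^*$. By conditioning, part (b) applies to PCP when its memberships, number of clusters and precision are all learned from an independent sample of any size. Proposition 1 shows that the exponent $1/3$ is attained.

## 4 Discussion

Within the class (1), validity forces the weights to behave like posterior probabilities, and under Assumption 1 the multinomial posterior of PCP has the best possible rate. We close with three limits of these conclusions.

**Response-dependent methods.** Zhang and Candès also refit the memberships on the calibration responses together with an imputed test response. Our lower bounds do not cover that procedure. They also keep the score fixed. Learning an approximately pivotal score can remove the localization bias (Conrad et al., 2026), and Theorem 3 gives a reason to do so when $K$ is large.

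**Averaged coverage.** The error (5) is two-sided and concerns the reported interval. If coverage is first averaged over the calibration data and the seed, errors of opposite signs can cancel. We claim no lower bound for that weaker criterion.

**Constants.** We have kept $K$ and $\alpha$ fixed. The optimal rate when $K$ grows or $\alpha$ shrinks with $n$ is not determined here.

## References

Allen, S., Ziegel, J. and Ginsbourger, D. (2023). Assessing the calibration of multivariate probabilistic forecasts. arXiv:2307.05846.

Areces, F., Cheng, C., Duchi, J. and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *Conference on Learning Theory*.

Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

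Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics* 7.

Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99.

Hore, R. and Barber, R. F. (2023). Conformal prediction with local weights: randomization enables robust guarantees. arXiv:2310.07850.

Isaev, R., Conrad, A., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

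Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Tsyplakov, A. (2013). Evaluation of probabilistic forecasts: proper scoring rules and moments. Working paper.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Zhang, Y. and Candès, E. J. (2024). Posterior conformal prediction. arXiv:2409.19712.

# Appendices

## A Score distributions that probe the weights

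This appendix constructs the distributions used in all our lower bounds. Let $\mathcal F$ be generated by the features and the seed. Given $\mathcal F$, the weights are fixed and the scores are independent. Define
$$\hat G(r)=\sum_{i=1}^nw_i\mathbf 1\{R_i>r\}+w_{n+1},\qquad\bar G(r)=\sum_{i=1}^{n+1}w_iG_{X_i}(r),\qquad\sigma_0^2=\sum_{i=1}^nw_i^2.$$
For real $r$, we have $\hat q\le r$ if and only if $\hat G(r)\le\alpha$.

**Lemma 1.** *If every $G_x$ is continuous, then $\mathbb E|\bar G(\hat q)-\alpha|\le3\bar\sigma$.*

*Proof.* Condition on $\mathcal F$. The variable $\hat G(r)-\bar G(r)$ has mean in $[0,w_{n+1}]$ and variance at most $\sigma_0^2$. Its second moment is therefore at most $\sigma^2$.

Let $u>0$. The event $\bar G(\hat q)>\alpha+u$ is empty unless $\alpha+u<1$. In that case, choose $r$ with $\bar G(r)=\alpha+u$. The event forces $\hat q<r$, and hence $\hat G(r)\le\bar G(r)-u$. Its probability is at most $\sigma^2/u^2$.

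Similarly, the event $\bar G(\hat q)<\alpha-u$ is empty unless $\alpha-u>0$. In that case it forces $\hat G(r)>\bar G(r)+u$ at a point with $\bar G(r)=\alpha-u$. Integrating the tail bound $\min\{1,2\sigma^2/u^2\}$ gives $2\sqrt2\,\sigma\le3\sigma$. ∎

A *probe* is a measurable function $z:\mathcal X\times[-1,1]\to\mathbb R$ such that
$$|z(x,0)|\le\tfrac12,\qquad\tfrac12\le\frac{z(x,t')-z(x,t)}{t'-t}\le\tfrac32\quad\text{for all }x\text{ and }t<t'.$$
These conditions give $|z|\le2$ and $z(x,-1)\le0\le z(x,1)$. For any probability measure $M$, the equation $Mz(\cdot,t)=0$ therefore has a unique root $\tau\in[-1,1]$.

The *reflection* $-z(x,-t)$ is also a probe, with root $-\tau$. Reflection thus changes the sign of $z(X,\tau)$.

Each probe defines a score distribution $G^z$ on $[0,4]$. Set
$$G^z_x(0)=1,\qquad G_x^z(2+t)=\alpha-\kappa z(x,t)\ \text{ for }|t|\le1,\qquad G_x^z(4)=0,$$
and interpolate linearly on $[0,1]$ and $[3,4]$. On $[0,1]$, $[1,3]$ and $[3,4]$, the conditional density lies in
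$$[(1-\alpha)/2,\,1-\alpha],\qquad[\kappa/2,\,3\kappa/2],\qquad[\alpha/2,\,\alpha],$$
respectively. In particular, it lies in $[\kappa/2,1]$ throughout $[0,4]$. The densities at any two feature values differ by a factor of at most 3.

**Lemma 2.** *Under $G^z$, every weighting rule satisfies*
$$\mathbb E\big|G_X^z(\hat q)-\alpha+\kappa z(X,\tau)\big|\le9\bar\sigma.$$

*Proof.* We have $\bar G(2+\tau)=\alpha$ and $G_X^z(2+\tau)=\alpha-\kappa z(X,\tau)$. The comparison of densities gives
$$|G_X^z(\hat q)-G_X^z(2+\tau)|\le3\,|\bar G(\hat q)-\bar G(2+\tau)|,$$
including when $\hat q=+\infty$. Now apply Lemma 1. ∎

The next lemma is the main step of the converse. It holds for any random probability measure.

**Lemma 3.** *Let $X$ be a random point and $M$ a random probability measure on $\mathcal X$. Suppose $|\mathbb Ez(X,\tau)|\le\eta$ for every probe $z$. Then, for $j\ge0$ and measurable $f,g_1,\dots,g_j:\mathcal X\to[-1,1]$,*
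$$\Big|\mathbb E\Big[\Delta f\prod_{l=1}^jMg_l\Big]\Big|\le32\cdot60^j\eta.$$

*Proof.* Let $a:\mathcal X\to[-\frac14,\frac14]$ be measurable. The probe $t-a(x)$ gives $|\mathbb E\Delta a|\le\eta$. Taking $a=f/4$ proves the case $j=0$, so assume $j\ge1$.

*A moving bump.* Let $\psi(y)=(\frac14-\frac12|y|)_+$. This function is bounded by $\frac14$, is $\frac12$-Lipschitz, vanishes for $|y|\ge\frac12$, and has integral $\frac18$. For every $v\in\mathbb R$,
$$z_v(x,t)=t-a(x)-\psi(t-v)f(x)$$
is a probe. Write $A=Ma$ and $D=Mf$. The root $\tau_v$ satisfies $\tau_v=A+\psi(\tau_v-v)D$. Hence $|\tau_v|\le\frac12$ and
$$z_v(X,\tau_v)=-\Delta a-\psi(\tau_v-v)\,\Delta f.$$
It follows that $|\mathbb E[\psi(\tau_v-v)\Delta f]|\le2\eta$. Moreover, $\psi(\tau_v-v)=0$ when $|v|\ge1$. Multiplying by $v^j$ and integrating over $v$ gives
$$\Big|\mathbb E\Big[\Delta f\int_{\mathbb R}v^j\,\psi(\tau_v-v)\,dv\Big]\Big|\le4\eta.\tag{7}$$

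*The integral is a polynomial.* The map $v(y)=A-y+\psi(y)D$ is a decreasing, piecewise linear bijection of $\mathbb R$. The root equation shows that $\tau_{v(y)}=v(y)+y$. The integral in (7) therefore equals
$$P(A,D)=\int\psi(y)\,\big(A-y+\psi(y)D\big)^j\,\big(1-\psi'(y)D\big)\,dy.$$
As a polynomial in $A$, this has degree $j$ and leading coefficient
$$\int\psi-D\int\psi\psi'=\tfrac18.$$

*Extracting the leading term.* Let $|g|\le1$, and apply (7) with $a=lg/(4j)$ for $l=0,\dots,j$. The $j$th finite difference is
$$\sum_{l=0}^j(-1)^{j-l}\binom jl\,P\Big(\frac{l\,Mg}{4j},D\Big)=\frac{j!}8\Big(\frac{Mg}{4j}\Big)^j.$$
Hence $|\mathbb E[\Delta f\,(Mg)^j]|\le32\cdot8^j\,(j^j/j!)\,\eta$.

Finally, the polarization identity
$$\prod_{l=1}^jMg_l=\frac{j^j}{j!\,2^j}\sum_{\zeta\in\{\pm1\}^j}\zeta_1\cdots\zeta_j\,\Big(M\Big[\frac1j\sum_{l=1}^j\zeta_lg_l\Big]\Big)^j$$
costs another factor $j^j/j!$. Since $j^j/j!\le e^j$ and $8e^2<60$, the claim follows. ∎

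## B Technical proofs

### B.1 Facts about posterior rules

We record the standard facts that we need. Let $Z_i=(X_i,R_i)$, and let $\mathcal D$ be the multiset of all $n+1$ points. For a posterior rule, exchangeable data and a nonnegative measurable function $H$,
$$\mathbb E\,H(Z_{n+1},\mathcal D,T)=\mathbb E\sum_{i=1}^{n+1}w_iH(Z_i,\mathcal D,T).\tag{8}$$
Indeed, let $\Lambda$ be the dominating measure. By exchangeability, both sides equal
$$\frac1{n+1}\int\mathbb E\sum_ip(t\mid X_i)H(Z_i,\mathcal D,t)\,\Lambda(dt).$$

For any weights, miscoverage is the event $\mathsf p(w)\le\alpha$, where $\mathsf p(w)=\sum_{i=1}^{n+1}w_i\mathbf 1\{R_i\ge R_{n+1}\}$. For every $u\ge0$, we have the deterministic inequality
$$\sum_iw_i\,\mathbf 1\Big\{\sum_jw_j\mathbf 1\{R_j\ge R_i\}\le u\Big\}\le u$$
(Harrison, 2012, Lemma A.1). Together with (8), it shows that posterior rules satisfy
$$\mathbb P\{\mathsf p(w)\le u\}\le u\quad\text{for all }u\ge0.\tag{9}$$

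### B.2 Proof of Theorems 1 and 2

*Proof of Theorem 2.* Applying (2) and Lemma 2 to $G^z$ gives $-\kappa\,\mathbb Ez(X,\tau)\le\varepsilon+9\bar\sigma$. The reflected probe gives the same bound for $\kappa\,\mathbb Ez(X,\tau)$. Now use Lemma 3 with $\eta=(\varepsilon+9\bar\sigma)/\kappa$. ∎

*Proof of Theorem 1.* Realize all sample sizes with one test point, one draw $T$ and an independent infinite calibration sequence. Write $M_n$ for the measure $M$ at sample size $n$.

Given $(X,T)$, the calibration values $\phi(X_i,T)$ are i.i.d. with finite positive mean. Their maximum is therefore almost surely negligible compared with their sum, and the sum diverges. Hence $\sigma^2\le\max_iw_i\to0$ almost surely, and $\bar\sigma\to0$.

(i) ⇒ (ii). Fix a probe $z$, with roots $\tau_n$ and $\tau_\infty$ under $M_n$ and $M_\infty$. Since $\tau_\infty$ is a function of $T$, the conditional strong law gives
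$$|\tau_n-\tau_\infty|\le2\,|M_nz(\cdot,\tau_\infty)|\to0\quad\text{almost surely}.$$
By Lemma 2 and bounded convergence, the miscoverage under $G^z$ converges to $\alpha-\kappa\,\mathbb Ez(X,\tau_\infty)$. Applying (i) to $z$ and to its reflection gives $\mathbb Ez(X,\tau_\infty)=0$.

By Lemma 3 with $\eta=0$, the variable $f(X)-M_\infty f$ is orthogonal to every product $\prod_lM_\infty g_l$. These bounded products include the constant 1, are closed under multiplication, and generate the $\sigma$-field of $M_\infty$. The functional monotone class theorem gives $\mathbb E[f(X)\mid M_\infty]=M_\infty f$ for every bounded $f$. This is (ii).

(ii) ⇒ (iii). Take $S=M_\infty$, and let $\Lambda$ be its distribution. Because $\mathcal X$ is standard Borel, the derivatives $p(\nu\mid x)=(d\nu/dP_X)(x)$, for $\nu\ll P_X$, have a finite, jointly measurable version.

By (ii), $p$ is the density of $(X,S)$ with respect to $P_X\otimes\Lambda$. Since $X\sim P_X$, the function $p(\cdot\mid x)$ is the conditional density of $S$ for almost every $x$. Set it equal to 1 for the remaining $x$. Both $p(S\mid\cdot)$ and $\phi(\cdot,T)/Z(T)$ are densities of $M_\infty$, which proves (iii).

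(iii) ⇒ (i). Let $w'$ be the posterior rule based on $S$. The calibration features are independent of $T$, so $\phi(X_i,T)/Z(T)=p(S\mid X_i)$ almost surely at every calibration point. The sum of these values diverges, while the two unnormalized test weights are finite.

Thus $\|w-w'\|_1\to0$, and so $\mathsf p(w)-\mathsf p(w')\to0$, almost surely. By (9), $\limsup_n\mathbb P\{\mathsf p(w)\le\alpha\}\le\alpha+u$ for every $u>0$ and every $G$. This argument applies at every level. ∎

### B.3 Proof of Corollary 1

(a) Partition weights clearly satisfy (ii). Conversely, write $M_\infty=\nu_X$ and $A_\nu=\{x:\nu_x=\nu\}$. Since $X\in A_{M_\infty}$, condition (ii) gives $\nu(A_\nu)=1$ for almost every value $\nu$ of $M_\infty$.

As $\nu\ll P_X$, each such set has positive $P_X$-measure. The sets are disjoint, so there are countably many, and they cover $\mathcal X$ up to a null set. Condition (ii) now says that $\nu=P_X(\cdot\mid A_\nu)$.

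(b) Here $\nu_x$ has an almost everywhere positive density. If (i) held, the partition in (a) would have a single cell of full measure. For almost every $x$, the function $D_{\rm KL}(\pi(x)\,\|\,\pi(\cdot))$ would then be almost everywhere constant.

Choose such an $x$ for which $\pi(x)$ is strictly positive and lies in the support of $\pi(X)$. By continuity, the constant is zero. Hence $\pi(X)=\pi(x)$ almost surely, a contradiction.

(c) Sufficiency follows from (9). For necessity, write $\pi^t=\prod_k\pi_k^{t_k}$. If $t\ne t'$ both sum to $m$, then $\sum_k(t_k-t_k')\log\pi_k$ is a nonconstant analytic function on the open simplex. Its level sets are null, so $t$ and $t'$ give different measures $M_\infty$. An injective Borel map between standard Borel spaces has a Borel inverse, so $T$ and $M_\infty$ generate the same $\sigma$-field.

By (ii), the distribution of $(X,T)$ is therefore $\pi(x)^t\,P_X(dx)\,\Gamma(dt)$, where $\Gamma(dt)=\mathbb P\{T\in dt\}/Z(t)$. The measure $\Gamma$ is finite, because $Z(t)\ge\mathbb E\min_k\pi_k(X)^m>0$. Taking the marginal of $X$ gives $\int\pi(x)^t\,\Gamma(dt)=1$ for $P_X$-almost every $x$. By homogeneity,
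$$L(y):=\int e^{\langle t,y\rangle}\,\Gamma(dt)=\Big(\sum_ke^{y_k}\Big)^m\tag{10}$$
on a subset of $\mathbb R^K$ of positive Lebesgue measure. Both sides are real analytic, so (10) holds on all of $\mathbb R^K$.

Since $\Gamma$ has compact support, $\ell(y)=L(y,0,\dots,0)$ is entire. It satisfies $(e^y+K-1)\,\ell'(y)=me^y\,\ell(y)$ on $\mathbb R$, and hence on $\mathbb C$. At a zero of $e^y+K-1$, the function $\ell'/\ell$ has residue $m$. Thus $m$ is the order of a zero of $\ell$, and is an integer.

The multinomial theorem and the uniqueness of Laplace transforms now give $\Gamma=\sum_t\binom m{t_1,\dots,t_K}\delta_t$. This means that $T\mid X\sim\mathrm{Multi}(m,\pi(X))$. ∎

### B.4 Proof of the lower bound in Theorem 3

We first show that an accurate rule has a large effective sample size.

**Lemma 4.** *There is a constant $C$, depending only on $\alpha$, such that every weighting rule and every probe satisfy $\mathbb E\sigma_0\le C\,\mathcal E(w,G^z)$. For the probe $z(x,t)=t$, we also have $\bar\sigma\le C\,\mathcal E(w,G^z)$.*

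*Proof.* Condition on $\mathcal F$, and choose $r_0\in[1,3]$ with $G_X^z(r_0)=\alpha$. Let $b(r)$ be the conditional mean of $\hat G(r)$, which is a 1-Lipschitz function. Put $W_r=\hat G(r)-b(r)$.

If $|r-r_0|\le\kappa$, then every $G_x^z(r)$ lies within $3\kappa$ of $\alpha$, and hence in $[\kappa,1-\kappa]$. Independence gives
$$\kappa\sigma_0^2/2\le\mathbb EW_r^2\le\sigma_0^2,\qquad\mathbb EW_r^4\le3\sigma_0^4.$$
Suppose $\sigma_0>0$. By Hölder's inequality, $\mathbb E|W_r|\ge(\mathbb EW_r^2)^{3/2}/(\mathbb EW_r^4)^{1/2}$, which is at least a constant times $\sigma_0$. The positive and negative parts of $W_r$ have equal means. The Paley–Zygmund inequality, applied to each part, gives a constant $c_1\in(0,\kappa]$ depending only on $\alpha$ such that
$$\mathbb P\{W_r\ge c_1\sigma_0\}\ge c_1,\qquad\mathbb P\{W_r\le-c_1\sigma_0\}\ge c_1.\tag{11}$$
These bounds hold trivially when $\sigma_0=0$.

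For the first claim, assume $\sigma_0>0$ and set $u=c_1\sigma_0/2$. There are two cases.

- If $b(r_0)\ge\alpha$, then $\hat G(r_0+u)\ge\alpha+u$ with probability at least $c_1$. On this event, $\hat q>r_0+u$.
- If $b(r_0)<\alpha$, then $\hat G(r_0-u)<\alpha$ with probability at least $c_1$. On this event, $\hat q\le r_0-u$.

The density is at least $\kappa/2$, so $|G_X^z(\hat q)-\alpha|\ge\kappa u/2$ on either event. Taking expectations proves the first claim.

For $z(x,t)=t$, we have $b(r_0)=\alpha+(1-\alpha)w_{n+1}\ge\alpha+c_1w_{n+1}$. Set $u=c_1\sigma/2>0$. By (11), with probability at least $c_1$,
$$\hat G(r_0+u)\ge\alpha+c_1(w_{n+1}+\sigma_0)-u\ge\alpha+u.$$
The second claim follows as before. ∎

Next, we show that valid and well-centered weights have a small effective sample size.

**Lemma 5.** *Let $V:\mathcal X\to[0,1]^d$ be such that $V(X)$ has a density at most $B$. For an $\varepsilon$-valid weighting rule, put*
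$$\delta=\varepsilon+\bar\sigma+\sum_{k=1}^d\mathbb E|\Delta V_k|.$$
*There are $c,n_0>0$, depending only on $\alpha$, $d$ and $B$, such that for $n\ge n_0$,*
$$\bar\sigma\ge c\,\big(n\max\{\delta,\,n^{-1/(d+2)}\}^d\big)^{-1/2}.$$

*Proof.* For $\xi\in\mathbb R^d$, let $g(x)=e^{\mathrm i\langle\xi,V(x)\rangle}$ and $\chi(\xi)=\mathbb E|Mg|^2$. Then $\chi(0)=1$ and
$$\partial_k\chi(\xi)=-2\,\mathrm{Im}\,\mathbb E\big[M(V_kg)\,M\bar g\big].$$
Expanding each $\Delta$ verifies the identity
$$M(V_kg)\,M\bar g=(MV_k)|Mg|^2-\Delta(V_kg)\,M\bar g+(\Delta V_k)\,g(X)\,M\bar g+(\Delta g)(MV_k)\,M\bar g.$$

The first term on the right is real. The third has modulus at most $|\Delta V_k|$. After splitting into real and imaginary parts, the expectations of the second and fourth terms are bounded by Theorem 2 with $j=1$ and $j=2$. Consequently $|\partial_k\chi(\xi)|\le C_1\delta$ for all $\xi$, where $C_1\ge1$ depends only on $\alpha$. Hence
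$$\chi(\xi)\ge1-C_1\delta\,\|\xi\|_1.\tag{12}$$

Set $h=2C_1d\max\{\delta,n^{-1/(d+2)}\}$, and average (12) over $\xi\sim\mathcal N(0,h^{-2}I_d)$. Since $\mathbb E\|\xi\|_1\le d/h$, we obtain
$$\mathbb E[w^\top Hw]\ge\tfrac12,\qquad\text{where }H_{ij}=\exp\Big\{-\frac{\|V(X_i)-V(X_j)\|_2^2}{2h^2}\Big\}.$$
As $w^\top Hw\le1$, the event $w^\top Hw\ge\frac14$ has probability at least $\frac13$.

Let $\lambda=B(2\pi)^{d/2}nh^d$. Necessarily $B\ge1$, so $\lambda\ge n^{2/(d+2)}\ge1$. Given $X_i$, the sum $\sum_{j\ne i}H_{ij}$ has independent terms in $[0,1]$ and mean at most $\lambda$. By Chernoff's bound, it exceeds $3\lambda$ with probability at most $e^{(e-1)\lambda-3\lambda}\le e^{-\lambda}$.

Choose $n_0$ so that $(n+1)\exp\{-n^{2/(d+2)}\}\le\frac16$ for $n\ge n_0$. With probability at least $\frac56$, all row sums of the symmetric nonnegative matrix $H$ are then at most $4\lambda$. On that event, $w^\top Hw\le4\lambda\sigma^2$, however $w$ depends on the features.

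Both events occur with probability at least $\frac16$, and then $\sigma\ge1/(4\sqrt\lambda)$. Thus $\bar\sigma\ge1/(24\sqrt\lambda)$. ∎

*Proof of the lower bound.* Let $d=K-1$ and $h_0=\max\{\varepsilon,n^{-1/(d+2)}\}$. Then $\rho_n(\varepsilon)=(nh_0^d)^{-1/2}\le h_0$.

Consider the $K$ probes $t$ and $t-\pi_k(x)/2$, $k\in[d]$. Their distributions belong to (4). For the first probe, all clusters have the same distribution. For $t-\pi_k(x)/2$, the tail $G^z_x$ is affine in $\pi_k(x)$. It is obtained by giving cluster $k$ the distribution of the probe $t-\frac12$, and all other clusters that of the probe $t$.

Let $w$ be $\varepsilon$-valid, and let $\mathcal E_*\le\mathcal E(w)$ be its largest error over these $K$ distributions. Lemma 4 gives $\bar\sigma\le C\mathcal E_*$. For the probe $t-\pi_k(x)/2$, we have $z(X,\tau)=-\Delta\pi_k/2$, so Lemma 2 gives
$$\tfrac\kappa2\,\mathbb E|\Delta\pi_k|\le\mathcal E(w,G^z)+9\bar\sigma.\tag{13}$$

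Take $V=(\pi_1,\dots,\pi_d)$ in Lemma 5. The preceding bounds show that $\delta\le\varepsilon+C'\mathcal E_*$. If $\mathcal E_*\ge h_0$, we are done. Otherwise $\max\{\delta,n^{-1/(d+2)}\}\le(1+C')h_0$, and Lemma 5 yields
$$C\mathcal E_*\ge\bar\sigma\ge c'(nh_0^d)^{-1/2}=c'\rho_n(\varepsilon).\qquad∎$$

### B.5 Proof of Propositions 1 and 2

Under (4), $|G_X(r)-\bar G(r)|\le\|\Delta\pi\|_1$ for all $r$. By Lemma 1, every weighting rule therefore satisfies
$$\mathcal E(w)\le\mathbb E\|\Delta\pi\|_1+3\bar\sigma.\tag{14}$$
For a posterior rule, applying (8) to the weight of a point gives
$$\mathbb Ew_{n+1}=\mathbb E\sigma^2.\tag{15}$$

*Proof of Proposition 1.* The vector $M\pi$ is a function of $(\mathcal D,T)$, and it minimizes the weighted squared distance to the vectors $\pi(X_i)$. Using (8) twice,
$$\begin{aligned}\mathbb E\|\Delta\pi\|_2^2&=\mathbb E\sum_iw_i\|\pi(X_i)-M\pi\|_2^2\\&\le\mathbb E\sum_iw_i\|\pi(X_i)-T/m\|_2^2=\mathbb E\|\pi(X)-T/m\|_2^2\le\frac1m.\end{aligned}$$
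Hence $\mathbb E\|\Delta\pi\|_1\le\sqrt{K/m}$.

By (15) and exchangeability, with the convention $0/0=0$,
$$\mathbb E\sigma^2=\frac1{n+1}\,\mathbb E\sum_t\frac{\sum_ip(t\mid X_i)^2}{\sum_ip(t\mid X_i)}\le\frac1{n+1}\sum_t\frac{m!}{m^m}\prod_{k=1}^K\frac{t_k^{t_k}}{t_k!}.$$
Here we bounded each multinomial likelihood by its maximum over the simplex. The resulting sum is that of Shtarkov (1987).

By Stirling's formula, each summand is at most a constant times $(m+1)^{1/2}\prod_k(t_k+1)^{-1/2}$. Some coordinate of $t$ is at least $m/K$, and it is determined by the others. The sum is therefore at most
$$C_K'\Big(\sum_{l=0}^m(l+1)^{-1/2}\Big)^{K-1}\le C_K''\,m^{(K-1)/2}.$$
Substituting into (14) and using $\bar\sigma^2\le\mathbb E\sigma^2$ completes the proof. ∎

*Proof of Proposition 2.* Take $G^*=G^z$ with $z(x,t)=t-\pi_1(x)/2$, and let $\mathcal E'=\mathcal E(w,G^*)+\mathbb Ew_{n+1}$. By Lemma 4,
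$$\bar\sigma\le\mathbb E\sigma_0+\mathbb Ew_{n+1}\le C\mathcal E'.$$
By (13), Lemma 5 applies with $V=\pi_1$, $d=1$, $\varepsilon=0$ and $\delta\le C'\mathcal E'$. Either $\mathcal E'\ge n^{-1/3}$, or the lemma gives $C\mathcal E'\ge\bar\sigma\ge c'n^{-1/3}$. This proves (a).

Posterior rules are valid by (9), so (a) applies to them. We also have
$$\sigma^2\le\sigma_0+\alpha w_{n+1}+\mathbf 1\{w_{n+1}>\alpha\}.$$
When $w_{n+1}>\alpha$, the interval is infinite and its coverage error equals $\alpha$. By (15) and Lemma 4,
$$(1-\alpha)\,\mathbb Ew_{n+1}\le\mathbb E\sigma_0+\mathcal E(w,G^*)/\alpha\le C''\mathcal E(w,G^*).$$
Part (b) now follows from (a), after decreasing $c$. ∎

### B.6 Proof of the upper bound in Theorem 3

PCP is valid by (9). Proposition 1 with $m=\lceil n^{2/(K+1)}\rceil$ gives $\mathcal E(w)\le Cn^{-1/(K+1)}$. It remains to attain $C(n\varepsilon^d)^{-1/2}$ for $\varepsilon\in(0,1]$, where $d=K-1$.

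We match the weighted mean of the memberships to that of the test point, as in balancing methods (Hainmueller, 2012), but we use only a small part of the weight to do so. Set $\beta=\varepsilon/2$ and $\gamma=\beta/(2K)$.

**Partitioning.** Assign each $x$ to a cell by recording:

- the first index $k_0$ that maximizes $\pi_k(x)$;
- the integers $\lfloor\log(1/\pi_k(x))/\log(1+\gamma)\rfloor$ for $k\ne k_0$, with the value $\infty$ when $\pi_k(x)=0$.

Let $w^0$ be uniform on those $i\in[n+1]$ for which $X_i$ is in the cell of $X$. This is a posterior rule.

Write $u=\pi(X)$ and $\bar u=\sum_iw_i^0\pi(X_i)$, and let $k_0$ be the index recorded for $X$. Then $|\bar u_k-u_k|\le\gamma u_k$ for $k\ne k_0$. Define $v$ by $(1-\beta)\bar u+\beta v=u$. Its coordinates sum to one, and
$$|v_k-u_k|\le\gamma u_k/\beta=u_k/(2K)\quad\text{for }k\ne k_0.\tag{16}$$

**Recentering.** For each sign vector $\zeta=(\zeta_k)_{k\ne k_0}$, let $I_\zeta$ be the set of $i\in[n]$ such that
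$$\frac{u_k}{2K}\le\zeta_k\big(\pi_k(X_i)-u_k\big)\le\frac{u_k}K\quad\text{for all }k\ne k_0.\tag{17}$$
Since $u_{k_0}\ge1/K$, the whole box (17) lies in the simplex. Its volume is $(2K)^{-d}\prod_{k\ne k_0}u_k$.

Suppose every $I_\zeta$ is nonempty, and let $u^\zeta$ be the average of $\pi(X_i)$ over $I_\zeta$. By (16) and (17), $\zeta_k(u_k^\zeta-v_k)\ge0$ for all $k\ne k_0$.

It follows that $v$ is a convex combination of the points $u^\zeta$. Otherwise, some $a\in\mathbb R^d$ would satisfy $\sum_{k\ne k_0}a_k(u_k^\zeta-v_k)<0$ for every $\zeta$. This fails when $\zeta$ agrees with the signs of $a$.

Take the convex coefficients of least Euclidean norm, and let $w^1$ be the corresponding mixture of the uniform weights on the sets $I_\zeta$. If some $I_\zeta$ is empty, let $w^1=w^0$. Our rule is
$$w=(1-\beta)w^0+\beta w^1.$$

**Validity.** We have $\mathsf p(w)\ge(1-\beta)\,\mathsf p(w^0)$. By (9), the miscoverage is at most $\alpha/(1-\beta)\le\alpha(1+\varepsilon)\le\alpha+\varepsilon$ for all exchangeable data.

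**Accuracy.** If all the sets $I_\zeta$ are nonempty, then $\Delta\pi=0$ and $\|w^1\|_2\le\max_\zeta|I_\zeta|^{-1/2}$. Otherwise, $w=w^0$ and $\|\Delta\pi\|_1\le2$. In both cases,
$$\|\Delta\pi\|_1+3\sigma\le3\|w^0\|_2+5\sum_\zeta(|I_\zeta|+1)^{-1/2}.\tag{18}$$

We use two facts. First, if $N\sim\mathrm{Binomial}(n,\theta)$, then
$$\mathbb E(N+1)^{-1/2}\le\big(\mathbb E(N+1)^{-1}\big)^{1/2}\le(n\theta)^{-1/2}.$$
Second, Assumption 1 holds for any $d$ of the $K$ coordinates, because changing the omitted coordinate preserves volume.

Conditioning on $X$, the expectation of the sum in (18) is at most
$$Cn^{-1/2}\,\mathbb E\prod_{k\ne k_0}u_k^{-1/2}\le Cn^{-1/2}\,KB\Big(\int_0^1y^{-1/2}\,dy\Big)^d=C'n^{-1/2}.$$

A cell with integer labels $(j_k)_{k\ne k_0}$ has probability at most $B\prod_{k\ne k_0}\gamma(1+\gamma)^{-j_k}$. Cells with an infinite label have probability zero. Therefore
$$\mathbb E\|w^0\|_2\le n^{-1/2}\sum_{\text{cells }A}\sqrt{P_X(A)}\le K\sqrt{B/n}\,\Big(\sqrt\gamma\sum_{j\ge0}(1+\gamma)^{-j/2}\Big)^d\le C(n\varepsilon^d)^{-1/2}.$$
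Combining these bounds with (14) and (18) gives $\mathcal E(w)\le C(n\varepsilon^{K-1})^{-1/2}$. ∎
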